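# How Long Does Exchangeability Last If It Is Imposed Only k Steps Ahead?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wakker (2002) expressed exchangeability as a condition on decisions: given any evidence, the price of a bet on the next two observations should not depend on their order. This paper examines what the condition delivers if two is replaced by $k$. No finite $k$ gives exchangeability, but every $k$ gives a version of de Finetti's theorem. The main result determines how long the condition keeps order effects away. With $s$ categories, the first $n$ observations are nearly exchangeable if $n$ is small relative to $\max(k,k^2/s)$. If $n$ is large relative to this number, they can be almost singular to every exchangeable distribution. For fixed $s$ and $\sqrt n\ll k\ll n$, the largest distance from exchangeability is $\exp(-(\frac12+o(1))k^2/n)$. The same horizon applies to updating methods that preserve only a given number of posterior moments.

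## 1 INTRODUCTION

A client can be asked whether the order of the next few observations matters to her. She cannot well be asked about all reorderings of a thousand observations. This paper studies how much of the second judgment follows from the first, if the first is made after every possible piece of evidence.

Section 2 discusses earlier work. Section 3 defines $k$-step exchangeability in terms of decisions. It shows that two steps do not suffice for Carnap's updating method whereas three do, and gives a representation for general $k$. Section 4 contains the main result: a condition on $k$ observations at a time controls about $k^2/s$ observations, and no more. Section 5 applies this result to approximate updating. Proofs are in the Appendix.

## 2 EXCHANGEABILITY AND PREDICTION

Exchangeability underlies de Finetti's (1937) representation, and Johnson's and Carnap's derivations of their updating formula (Carnap 1952, Zabell 1982). Wakker (2002) gave a decision foundation for that formula. His exchangeability condition compares bets on two successive observations, and he suggested that applying it repeatedly yields invariance under all permutations.

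Something more is needed. Fortini, Ladelli, & Regazzini (2000) showed that exchangeability is equivalent to two-step symmetry *together with* predictions that ignore the order of the past. Two-step symmetry alone makes the predictions a martingale. The observations are then conditionally identically distributed (Kallenberg 1988; Berti, Pratelli, & Rigo 2004), a property now used as a substitute for exchangeability (Fong, Holmes, & Walker 2023; Battiston & Cappello 2026). Such sequences become exchangeable asymptotically, in the remote future. This does not restrict order effects among the first $n$ observations, which are our concern.

Other work compares distributions that are both exchangeable. Polson & Zantedeschi (2026) discuss how $k$-step predictions depend on $k$ posterior moments. The closest quantitative result known to me is by Bogdanov, Mande, Thaler, & Williamson (2019). They showed that two symmetric distributions on at least $64n$ bits that agree on $k$ coordinates are within $O(n^{3/2})\exp(-k^2/1156n)$ on $n$ coordinates, and that the order $k^2/n$ of the exponent is right. I borrow the duality between matching moments and polynomial approximation from this literature (see also Wu & Yang 2020).

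Our decision maker is not assumed to be exchangeable or to have a prior, and she may deviate anew after every observation. We must therefore construct a prior, and then show that her deviations do not accumulate. The resulting bound has no polynomial factor in $n$, covers any number of categories, and has the exact constant in its exponent.

## 3 LOOKING k PATIENTS AHEAD

We keep Wakker's example. Patients arrive without end, and patient $t$ has a disease $X_t$ from $D=\{1,\dots,s\}$, $s\ge2$. *Evidence* $E$ is a finite sequence of diseases. The treatment $(i{:}x)$ yields $x$ if the next patient has disease $i$, and 0 otherwise. Given $E$, preferences $\succcurlyeq^E$ maximize expected utility with probabilities $p_i^E>0$. Utility $U$ is continuous, strictly increasing, and independent of $E$, with $U(0)=0$ and $U(1)=1$. Products of the $p_i^E$ define a probability measure $P$ on infinite sequences.

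The *price* $\pi^E(w)$ of a sequence $w$ is defined by folding back. The empty sequence has price 1, and

$$(i:\pi^{(E,i)}(w))\sim^E \pi^E(iw).\tag{3.1}$$

Each equivalence concerns only one patient. Substitution gives $U(\pi^E(w))=P(w\mid E)$.

For $k\ge2$, *$k$-step exchangeability* requires that $\pi^E(w)=\pi^E(w')$ for all $E$, all $w$ of length $k$, and all rearrangements $w'$ of $w$. Equivalently,

$$P(Ew)=P(Ew').\tag{3.2}$$

Wakker's condition is the case $k=2$. Summing over the last disease shows that $k$-step exchangeability implies the condition for all smaller $k$. Exchangeability is the condition for all $k$ together.

Wakker imposed two further conditions. *Positive relatedness* means that $p_i^{(E,i)}>p_i^E$. *Disjoint causality* means that $p_i^{(E,j)}$ is the same for all $j\ne i$. *Carnap's method* sets $p_i^E=(\lambda p_i^0+n_i)/(\lambda+N)$ for some $\lambda>0$, where $E$ contains $N$ patients of whom $n_i$ had disease $i$. Let $\delta_j$ assign probability one to $j$.

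PROPOSITION 3.1. Assume $s\ge3$, positive relatedness, and disjoint causality.

(a) Two-step exchangeability holds if and only if there are numbers $0<a^E<1$ such that $p^{(E,j)}=(1-a^E)p^E+a^E\delta_j$ for all $E,j$.

(b) Three-step exchangeability holds if and only if Carnap's method holds. □

The rules in (a) are known as examples of conditionally identically distributed sequences (Berti, Dreassi, Pratelli, & Rigo 2021). They include exponential smoothing. With $s=3$, a uniform prior, and $a^E=1/2$, disease 1 has probability $1/3$ after evidence $(1,2)$ and $7/12$ after $(2,1)$. Hence Wakker's Theorem 4.1, as printed, needs a stronger exchangeability condition, as he evidently intended. Part (b) shows that one more step is enough.

Disjoint causality is restrictive, and we drop it from here on. It is convenient to allow zero probabilities too, taking Eq. 3.2 as the definition. Let $\Sigma$ be the set of probability vectors on $D$. For $\theta\in\Sigma$ and a sequence $w$ of length $|w|$, write $\theta^w=\prod_l\theta_{w_l}$. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$, and let $I_t(w)$ be the indicator that the $|w|$ patients after time $t$ have diseases $w$.

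THEOREM 3.2. The following two statements are equivalent.

(i) $P$ is $k$-step exchangeable.

(ii) There is a random vector $\theta\in\Sigma$ such that, for all $t,i,j$ and all polynomials $g$ of degree at most $k-2$,
$$\mathbb E[(I_t(i)\theta_j-I_t(j)\theta_i)\,g(\theta)\mid\mathcal F_t]=0.$$

We can take $\theta=\lim_t p^{(X_1,\dots,X_t)}$. Further, (ii) implies that

$$\mathbb E[I_t(w)g(\theta)\mid\mathcal F_t]=\mathbb E[\theta^wg(\theta)\mid\mathcal F_t]\quad\text{whenever } |w|+\deg g\le k-1.\tag{3.3}$$
□

Thus the decision maker does have a prior, namely the distribution of $\theta$. The observations behave as a sample from $\theta$, but only as far as polynomials of degree below $k$ can tell. Let $Q(w)=\mathbb E\,\theta^w$ be the exchangeable measure of the Bayesian who holds this prior. The next section asks for how long $P$ and $Q$ stay together.

## 4 THE HORIZON OF EXCHANGEABILITY

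Let $P_n$ be the distribution of the first $n$ diseases, and let $\|\cdot\|$ denote total variation distance, the largest difference in the probability of an event. Define

$$\Delta_s(n,k)=\sup_P\,\inf_R\,\|P_n-R\|,\tag{4.1}$$

where $P$ ranges over the $k$-step exchangeable measures and $R$ over the exchangeable distributions on $D^n$. Consider any plan that yields a utility between 0 and 1 depending on the first $n$ patients. Reordering the patients changes its expected utility by at most $2\Delta_s(n,k)$.

Obviously $\Delta_s(n,k)=0$ for $n\le k$. One might expect nothing more. A swap of two adjacent patients is known to be harmless only if we ignore everyone who comes $k-1$ or more places after the pair. The following theorem shows that much more is true, unless there are many diseases.

THEOREM 4.1. Let $s,k\ge2$ and $n\ge1$.

(a) There are absolute constants $C,c>0$ such that every $k$-step exchangeable $P$ satisfies
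$$\|P_n-Q_n\|\le C\,4^s\exp(-ck^2/n).$$

(b) Let $H=\max(k,k^2/s)$. For each $0<\varepsilon<1$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that
$$\Delta_s(n,k)\le\varepsilon\ \text{ if } n\le c_\varepsilon H,\qquad \Delta_s(n,k)\ge1-\varepsilon\ \text{ if } n\ge C_\varepsilon H.$$
□

To secure approximate exchangeability for $n\ge s$ patients, it is therefore necessary and sufficient to look ahead on the order of $\sqrt{sn}$ patients. One and the same Bayesian $Q$ serves for all $n$.

Beyond the horizon, the failure can be nearly complete. In the examples that prove this, the *order* of the first few patients is reflected in fine details of the later frequencies. Those details do not affect any $k$ consecutive patients, but a long sample reveals them.

Theorem 3.2 does two things in the proof of (a). It bounds the error made in each block of about $k/2$ patients. It also forces the decision maker to learn $\theta$ at the ordinary statistical rate, so that the errors of later blocks shrink quickly enough to be summed. This second point is why no logarithm appears in $H$.

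Within the horizon, the rate of decay can be identified exactly.

THEOREM 4.2. Fix $s\ge2$. If $k^2/n\to\infty$ and $k/n\to0$, then
$$\Delta_s(n,k)=\exp\Big(-\big(\tfrac12+o(1)\big)\frac{k^2}{n}\Big).$$
The upper bound holds for $\|P_n-Q_n\|$, uniformly in $P$. □

Both theorems remain true if we require positive probabilities and positive relatedness. Eq. 3.2 is linear in $P$, so we can mix our examples with an arbitrarily small weight of a Carnap measure. The next two patients then always follow a mixture of i.i.d. distributions in which each $\theta_i$ has positive variance, and this gives both properties.

## 5 APPROXIMATE UPDATING

Posterior distributions are often replaced by simpler ones with some of the same moments (Spiegelhalter & Lauritzen 1990, Minka 2001). Consider a method that carries a distribution $\nu_E$ on $\Sigma$ and predicts with its mean. After observing $i$, it conditions $\nu_E$ on $i$. It then replaces the result by any distribution $\nu_{(E,i)}$ with the same moments up to degree $d\ge1$. The replacement may depend on the entire evidence. Call this *moment matching of degree $d$*.

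COROLLARY 5.1. Moment matching of degree $k-1$ is $k$-step exchangeable. Its distribution of the first $n$ patients is within $2C4^s\exp(-ck^2/n)$ of that of the exact Bayesian with the same initial prior. Conversely, every $k$-step exchangeable measure with $k\ge3$ results from moment matching of degree $k-2$. □

Up to one moment, then, $k$-step exchangeability is the decision principle behind moment matching. The examples for Theorem 4.1(b) are themselves moment matching methods, so that the horizon $H$ cannot be improved for this class.

Two limitations should be noted. First, our bounds concern joint distributions. They give no guarantee for predictions after a particular improbable history.

Second, the unending supply of patients matters. Suppose that $s=2$ and there are only $n\ge4$ patients. Let $X_1,\dots,X_{n-1}$ be fair coin tosses. Choose $X_n$ so that disease 1 occurs an odd number of times among $X_3,\dots,X_n$ if and only if $(X_1,X_2)=(1,2)$. Given any past, the next $n-2$ or fewer patients are exchangeable. Yet the event "$(1,2)$ and odd" has probability $1/4$ and "$(2,1)$ and odd" has probability 0. The distance from exchangeability is thus at least $1/8$.

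I have not optimized the constants in Theorem 4.1. The exact behavior of $\Delta_s(n,k)$ when $n$ is proportional to $H$ remains open.

## APPENDIX: PROOFS

### A.1 Proofs for Section 3

PROOF OF PROPOSITION 3.1. Fix $E$ and write $p=p^E$. Let $c_i$ be the common value of $p_i^{(E,j)}$, $j\ne i$. Two-step exchangeability says that $p_ic_j=p_jc_i$ for $i\ne j$. This means that $c_i=(1-a)p_i$ for one number $a$, and then $p_j^{(E,j)}=(1-a)p_j+a$. Positivity gives $a<1$ and positive relatedness gives $a>0$. This proves (a).

Assume three-step exchangeability, and write $a_i=a^{(E,i)}$. For distinct $i,j,l$, equal probabilities of $ijl$ and $jil$ give $a_i=a_j$. Call this value $a'$. Equal probabilities of $iji$ and $jii$ give
$$(1-a')\big((1-a)p_i+a\big)=(1-a')(1-a)p_i+a',$$
that is, $1/a'=1/a+1$. Hence $a^E=1/(\lambda+N+1)$ for some $\lambda>0$, and induction gives Carnap's formula. Conversely, under that formula $P(w)$ depends only on the counts in $w$. □

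PROOF OF THEOREM 3.2. Assume (i), and let $m_t(w)=\mathbb E[I_t(w)\mid\mathcal F_t]$. For $|w|\le k-1$,
$$\mathbb E[m_{t+1}(w)\mid\mathcal F_t]=\sum_im_t(iw)=\sum_im_t(wi)=m_t(w).$$
So $m_t(w)$ is a bounded martingale. In particular, $m_t(i)$ converges almost surely and in $L^1$ to some $\theta_i$. Since $m_t(wi)=\mathbb E[I_t(w)m_{t+|w|}(i)\mid\mathcal F_t]$, we have
$$\mathbb E|m_t(wi)-m_t(w)m_t(i)|\le\mathbb E|m_{t+|w|}(i)-m_t(i)|\to0.$$
By induction, $m_t(w)\to\theta^w$ in $L^1$. Therefore $m_t(w)=\mathbb E[\theta^w\mid\mathcal F_t]$ for $|w|\le k-1$. For $|v|\le k-2$ it follows that
$$\mathbb E[I_t(i)\theta_j\theta^v\mid\mathcal F_t]=\mathbb E[I_t(i)m_{t+1}(jv)\mid\mathcal F_t]=m_t(ijv).$$
This is symmetric in $i$ and $j$, which proves (ii).

Assume (ii). Summing over $j$ gives
$$\mathbb E[I_t(i)g(\theta)\mid\mathcal F_t]=\mathbb E[\theta_ig(\theta)\mid\mathcal F_t]\qquad(\deg g\le k-2).\tag{A.1}$$
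Use this to replace indicators by coordinates of $\theta$, starting with the latest patient. This yields Eq. 3.3. For $|w|=k$ it also yields
$$m_t(w)=\mathbb E[I_t(w_1)\theta_{w_2}\cdots\theta_{w_k}\mid\mathcal F_t].$$
The right side is symmetric in $w_2,\dots,w_k$, and by (ii) also in $w_1,w_2$. So (i) holds. □

### A.2 Polynomial approximation

Call $f:\Sigma\to\mathbb R$ an *$n$-expectation* if $f(\theta)=\sum_{v\in D^n}F(v)\theta^v$ with $|F|\le1$. This includes expectations based on fewer than $n$ patients. For $z\in\mathbb C^s$, write $z^2=(z_1^2,\dots,z_s^2)$ and define
$$h(z)=\exp\Big(n-n\sum_iz_i^2\Big)\sum_vF(v)(z^2)^v.$$
This function is entire, even in each coordinate, and real on $\mathbb R^s$. It satisfies $h(u)=f(u^2)$ for real $u$ with Euclidean norm $|u|=1$. From $x\le e^{x-1}$ we get, for real $u,y$,
$$|h(u+iy)|\le e^{2n|y|^2},\qquad |h(u)|\le|u|^2e^{1-|u|^2}.\tag{A.2}$$
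Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^s$.

LEMMA A.1. If $4n\sigma^2<1$, then $h=\gamma_\sigma*\varphi$ on $\mathbb R^s$, where $\varphi$ is real, even in each coordinate, and bounded by $(1-4n\sigma^2)^{-s/2}$.

PROOF. Let $Z,Z'$ be independent standard normal vectors, and put $\varphi(u)=\mathbb E\,h(u+i\sigma Z)$. The bound follows from Eq. A.2, and the other two properties from the symmetries of $h$ and $Z$. The distribution of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $(\gamma_\sigma*\varphi)(u)=\mathbb E\,h(u+\sigma(Z'+iZ))=h(u)$. □

The next approximation is especially accurate near a chosen point $\eta$.

LEMMA A.2. Let $f$ be an $n$-expectation, $\eta\in\Sigma$, $m\ge1$ an integer, and $\Omega>0$. There is a polynomial $q$ of degree below $m$ such that, for all $\theta\in\Sigma$,
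$$|f(\theta)-q(\theta)|\le2^{s+1}e^{-\Omega^2/(64n)}+2^{s/2}\Big(\frac{2\Omega^2\|\theta-\eta\|_1}{m^2}\Big)^m.$$

PROOF. Take $\sigma^2=1/(8n)$, so that $|\varphi|\le2^{s/2}$. Let $\psi=\sqrt{\gamma_\sigma}$. Then $\|\psi\|_2=1$ and, for the unitary Fourier transform, $|\hat\psi|^2$ is the density of $\xi\sim N(0,2nI)$. Obtain $\psi_\Omega$ from $\psi$ by deleting the frequencies with $|\xi|>\Omega/2$. It is real and radial on $\mathbb R^s$, and extends to an entire function.

Because $\mathbb E\,e^{|\xi|^2/(8n)}=2^{s/2}$, Markov's inequality gives $\|\psi-\psi_\Omega\|_2^2\le2^{s/2}e^{-\Omega^2/(32n)}$. By Cauchy–Schwarz, $\|\gamma_\sigma-\psi_\Omega^2\|_1\le2\|\psi-\psi_\Omega\|_2$. Put
$$h_\Omega(z)=\int\psi_\Omega(z-x)^2\varphi(x)\,dx.$$
Then $|h-h_\Omega|\le2^{s+1}e^{-\Omega^2/(64n)}$ on $\mathbb R^s$. By Plancherel's theorem, $\int|\psi_\Omega(x+iy)|^2dx\le e^{\Omega|y|}$. Hence $h_\Omega$ is entire and
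$$|h_\Omega(u+iy)|\le2^{s/2}e^{\Omega|y|}.$$
It is even in each coordinate, so $h_\Omega(z)=p(z^2)$ for an entire function $p$ with real coefficients.

Let $q$ be the Taylor polynomial of $p$ at $\eta$ of degree $m-1$. Let $\delta=\|\theta-\eta\|_1>0$, let $\theta'$ lie on the segment from $\eta$ to $\theta$, and let $\zeta\in\mathbb C$. If $z^2=\theta'+\zeta(\theta-\eta)$, then, because $\theta'_i\ge0$,
$$(\operatorname{Im}z_i)^2=\tfrac12(|z_i^2|-\operatorname{Re}z_i^2)\le|\zeta|\,|\theta_i-\eta_i|.$$
Thus $|p(\theta'+\zeta(\theta-\eta))|\le2^{s/2}\exp(\Omega\sqrt{|\zeta|\delta})$. Cauchy's estimate on the circle $|\zeta|=4m^2/(\Omega^2\delta)$ bounds the coefficient of $\zeta^m$ by $2^{s/2}(e^2\Omega^2\delta/(4m^2))^m$. By Lagrange's form of the remainder, the same number bounds $|p(\theta)-q(\theta)|$. Finally, $e^2/4<2$. □

The following lemma is needed only for the constant in Theorem 4.2.

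LEMMA A.3. Fix $s$ and $0<\varepsilon<1/4$. There are $K,\kappa>0$ such that, for all integers $m\ge2\sqrt n$, every $n$-expectation is uniformly within
$$K\exp\big(-(1-\varepsilon)^6m^2/(2n)\big)+Ke^{-\kappa m}$$
of a polynomial of degree at most $m$.

PROOF. Constants may depend on $s$ and $\varepsilon$. Take $\sigma^2=(1-\varepsilon)/(4n)$ and $\Omega=2(1-\varepsilon)m$. Then $|\varphi|\le\varepsilon^{-s/2}$ and $\sigma^2\Omega^2=(1-\varepsilon)^3m^2/n\ge1$. Fix a smooth function $\chi$ with $\chi(\xi)=1$ for $|\xi|\le1-\varepsilon$ and $\chi(\xi)=0$ for $|\xi|\ge1$. With $\hat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$, put
$$h^*(u)=(2\pi)^{-s}\int\chi(\xi/\Omega)\hat h(\xi)e^{i\xi\cdot u}d\xi.$$
Then $h-h^*=\rho*\varphi$, where $\hat\rho(\xi)=(1-\chi(\xi/\Omega))e^{-\sigma^2|\xi|^2/2}$.

The change of variable $\zeta=\sigma\xi$ in $\hat\rho$ does not affect $\|\rho\|_1$. In this variable, $\hat\rho$ vanishes for $|\zeta|\le(1-\varepsilon)\sigma\Omega$, and its derivatives of order at most $s$ are $O((1+|\zeta|)^se^{-|\zeta|^2/2})$. By Cauchy–Schwarz and Plancherel, $\|\rho\|_1$ is at most a constant times the sum of the $L^2$ norms of these derivatives. Hence
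$$\sup|h-h^*|=O\big(\exp(-(1-\varepsilon)^3\sigma^2\Omega^2/2)\big),$$
which is the first term of the bound.

We now use Bernstein's theorem (Trefethen 2013, Theorem 8.2). If a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semiaxes $e^\beta$, then its Chebyshev truncation of degree $l$ has error at most $2Be^{-l\beta}/(e^\beta-1)$ on $[-1,1]$. Apply this to $x\mapsto e^{i\Omega x}$, with $l=2m$ and $B=e^{\Omega\sinh\beta}$. Choose $\beta>0$ with $(1-\varepsilon)\sinh\beta<\beta$. The error is then exponentially small in $m$.

Substitute the truncation, at $x=\xi\cdot u/\Omega$, in the integral defining $h^*$. By Eq. A.2, $\hat h$ is bounded by a constant. We obtain a polynomial in $u$ of degree at most $2m$. On $|u|=1$ it differs from $h^*$ by $O(\Omega^s)$ times the truncation error, which is $O(e^{-\kappa m})$ for some $\kappa>0$. Take its real part and average over sign changes of the coordinates. This does not increase the distance to $h$, and gives a polynomial of degree at most $m$ in $\theta=u^2$. □

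### A.3 Upper bounds

Let $P$ be $k$-step exchangeable, with $\theta$ as in Theorem 3.2. Divide the first $n$ patients into blocks of length $b\le k-1$, the last possibly shorter. The blocks begin after the times $t\in\mathcal T=\{0,b,2b,\dots\}\cap[0,n)$.

LEMMA A.4. Suppose that for each $t\in\mathcal T$, each $E\in D^t$, and each $n$-expectation $f$, there is a polynomial $q$ of degree at most $k-1-b$ with $|f-q|\le e_t(E,\cdot)$ on $\Sigma$. Then
$$\|P_n-Q_n\|\le\sum_{t\in\mathcal T}\mathbb E\,e_t((X_1,\dots,X_t),\theta).$$

PROOF. For $F:D^n\to[-1,1]$, put
$$V_t=\mathbb E\sum_{v\in D^{n-t}}\theta^vF(X_1,\dots,X_t,v).$$
Then $V_0$ and $V_n$ are the expectations of $F$ under $Q$ and $P$. Let $t'=\min(t+b,n)$, $E=(X_1,\dots,X_t)$, and $f_{E,w}(\theta)=\sum_{v\in D^{n-t'}}\theta^vF(E,w,v)$. We have
$$V_{t'}-V_t=\mathbb E\sum_{w\in D^{t'-t}}(I_t(w)-\theta^w)f_{E,w}(\theta).$$
By Eq. 3.3, this expression vanishes if each $f_{E,w}$ is replaced by its approximating polynomial. Since $\sum_w(I_t(w)+\theta^w)=2$, it follows that $|V_{t'}-V_t|\le2\,\mathbb E\,e_t$. Sum over $t$, and use that $\|P_n-Q_n\|=\frac12\sup_F|V_n-V_0|$. □

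Let $\eta_t$ be the vector of relative frequencies among the first $t$ patients, with $\eta_0\in\Sigma$ arbitrary.

LEMMA A.5. Let $2\le m\le k-1$ be even, and $\tau_t=\max(1,\sqrt{t/m})$. Then
$$\mathbb E\|\theta-\eta_t\|_1^m\le2^{s+1}(2/\tau_t)^m.$$

PROOF. For $t\le m$, use $\|\theta-\eta_t\|_1\le2$. Otherwise, use
$$\|\theta-\eta_t\|_1^m\le\sum_{a\in\{-1,1\}^s}Y_a^m,\qquad Y_a=a\cdot(\eta_t-\theta).$$
Expand $Y_a^m$. Each nonzero term is a multiple of a product of indicators for distinct patients and coordinates of $\theta$, with at most $m$ factors in total. By Eq. A.1, we can replace the indicators by the corresponding coordinates of $\theta$, latest patient first. Hence $\mathbb EY_a^m$ is the same as if the patients were i.i.d. given $\theta$.

In that case Hoeffding's lemma gives $\mathbb Ee^{\beta Y_a}\le e^{\beta^2/(2t)}$ for real $\beta$. Apply $y^m\le(m/(e\beta))^m(e^{\beta y}+e^{-\beta y})$ with $\beta=\sqrt{mt}$. It gives $\mathbb EY_a^m\le2(m/t)^{m/2}$. □

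For $k\ge8$, fix $m=2\lfloor(k-1)/4\rfloor$, so that $k/4\le m\le(k-1)/2$. Apply Lemma A.2 with $\eta=\eta_t$ and $\Omega^2=m^2\tau_t/12$, and then Lemma A.5. For any $b\le(k-1)/2$, this provides functions $e_t$ for Lemma A.4 with
$$\mathbb E\,e_t\le2\cdot4^s\Big[\exp\Big(-\frac{m^2\tau_t}{768n}\Big)+3^{-m}\Big].\tag{A.3}$$

PROOF OF THEOREM 4.1(a). Take $c=1/12288$ and $C\ge e$. If $n<k$, then $P_n=Q_n$ by Eq. 3.3. If $ck^2/n<1$, the bound is trivial. In the remaining case $n\ge k\ge8$, and $x=m^2/(768n)$ satisfies $1\le ck^2/n\le x\le m$.

Take $b=m$, so that $\tau_{jb}=\max(1,\sqrt j)$. The first terms in Eq. A.3 sum to at most
$$e^{-x}\Big(1+\sum_{j\ge1}e^{1-\sqrt j}\Big).$$
The second terms sum to at most $n3^{-m}\le m^23^{-m}=O(e^{-m})=O(e^{-x})$. Lemma A.4 completes the proof. □

PROOF OF THE FIRST BOUND IN THEOREM 4.1(b). Take $c_\varepsilon\le1$. If $s\ge k$, then $n\le H=k$ and $P_n$ is exchangeable. If $s<k$, part (a) gives the bound $C4^se^{-cs/c_\varepsilon}$. For small $c_\varepsilon$, this is at most $\varepsilon$ for all $s$. □

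PROOF OF THE UPPER BOUND IN THEOREM 4.2. Put $y=k^2/n$, so that $y\to\infty$ and $y=o(k)$. Fix $0<\varepsilon<1/4$, and let $b=\lceil\varepsilon k\rceil$ and $J=12288^2$.

At most $J/\varepsilon+1$ blocks have $t<Jk$. For these, use Lemma A.3 with degree $k-1-b$. Their total contribution is at most $\exp(-((1-\varepsilon)^8+o(1))y/2)$.

For $t=jb\ge Jk$, use Eq. A.3. Here
$$\frac{m^2\tau_t}{768n}\ge y\sqrt{t/(Jk)}\ge y+\sqrt{j\varepsilon/J}-1.$$
These blocks therefore contribute $O(e^{-y})+O(k^23^{-k/4})$, which is negligible. Apply Lemma A.4, and let $\varepsilon\to0$. □

### A.4 Lower bounds

Both lower bounds use the following construction. Let $B$ be the Bayesian measure with a prior $\mu$ on $\Sigma$, and fix $T\ge1$. For each $E\in D^T$ with $B(E)>0$, choose a distribution $\nu_E$ with the same moments up to degree $k$ as the posterior $\mu_E$. Define
$$P(Ew)=B(E)\int\theta^w\,d\nu_E.\tag{A.4}$$
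This $P$ is $k$-step exchangeable. Indeed, from time $T$ onwards the future is a mixture of i.i.d. sequences, and $P$ agrees with $B$ on the first $T+k$ patients.

PROOF OF THE SECOND BOUND IN THEOREM 4.1(b). We use only $r=\min(s,k)$ diseases, so that $H=k^2/r$. Put $L=4/\varepsilon$, $T=\lceil3L^2\rceil$, and $n'=n-T$. For large $C_\varepsilon$ we have $n'\ge n/2\ge r$. Let $Z$ be the vector of counts among patients $T+1,\dots,n$.

*Step 1: sparse posteriors.* By Carathéodory's theorem, there is a finitely supported $\mu$ with the same moments up to degree $n$ as the uniform distribution on the simplex of $r$ diseases. Under $B$, the count vector of any $l$ of the first $n$ patients is then uniform over its $\binom{l+r-1}{r-1}$ possible values.

The distributions on the support of $\mu$ that share the moments of $\mu_E$ up to degree $k$ form a polytope. It is defined by nonnegativity and
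$$M=\binom{k+r-1}{r-1}\le(4ek/r)^{r-1}$$
linear equations, one for each monomial of degree exactly $k$. Its vertices therefore have at most $M$ atoms. Write $\mu_E$ as an average of vertices, and draw $\nu_E$ at random with the weights of this average. Do so independently for different $E$.

*Step 2: few counts are likely.* Let $G(\theta)$ be the set of count vectors $z$ with $\|z-n'\theta\|_1\le L\sqrt{rn'}$. Under i.i.d. sampling from $\theta$,
$$\mathbb E\|Z-n'\theta\|_1\le\sum_i\sqrt{n'\theta_i}\le\sqrt{rn'}.$$
Let $G_E$ be the union of the sets $G(\theta)$ over the atoms of $\nu_E$. Markov's inequality gives $P(Z\in G_E\mid E)\ge1-1/L$.

Place unit cubes around the first $r-1$ coordinates of the elements of $G(\theta)$. They are disjoint and lie in an $\ell_1$ ball of radius $\frac32L\sqrt{rn'}$. Hence $|G(\theta)|\le(3L\sqrt{rn'})^{r-1}/(r-1)!$. There are at least $(n')^{r-1}/(r-1)!$ count vectors in total. For every $E'$ and every choice of $\nu_{E'}$, it follows that
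$$B(Z\in G_{E'})\le\big(33Lk/\sqrt{rn'}\big)^{r-1}.$$
Under $B$, conditioning on $E$ affects $Z$ only through the counts of $E$, and these have probability at least $(T+1)^{-(r-1)}$. For large $C_\varepsilon$ we conclude that, for all $E,E'$,
$$B(Z\in G_{E'}\mid E)\le\big(33L(T+1)k/\sqrt{rn'}\big)^{r-1}\le L^{-2}.\tag{A.5}$$

*Step 3: the counts reveal the order.* Let $\phi(E,z)$ be the fraction of the distinct rearrangements $E'$ of $E$ for which $z\in G_{E'}$. We average $\mathbb E_P\,\phi(E,Z)$ over the random $\nu$'s, with $E=(X_1,\dots,X_T)$.

If $E'\ne E$, then $\nu_E$ is independent of $G_{E'}$ and has mean $\mu_E$. By Eq. A.5, these rearrangements contribute at most $L^{-2}$ in total.

The rearrangement $E'=E$ contributes at most $3/T\le L^{-2}$. This is because a nonconstant $E$ has at least $T$ rearrangements, and the constant ones have total probability $r/\binom{T+r-1}{r-1}\le2/(T+1)$.

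We can thus fix the $\nu$'s so that $\mathbb E_P\phi\le2L^{-2}$. Let $A$ be the event that only the $r$ diseases occur, $Z\in G_E$, and $\phi(E,Z)\le1/L$. By Step 2 and Markov's inequality, $P(A)\ge1-3/L$. Under any exchangeable $R$, given the counts of $E$ and the later patients, $E$ is uniform over its rearrangements. Therefore $R(A)\le1/L$, and $\|P_n-R\|\ge1-4/L=1-\varepsilon$. □

PROOF OF THE LOWER BOUND IN THEOREM 4.2. Use two diseases, $T=2$, and $n'=n-2\ge k+1$. Let $\mu$ be the distribution with $\theta_1=(1+\cos\alpha)/2$, where $\alpha$ is uniform on $[0,\pi]$. Then $B(12)=B(21)=1/8$, and both posteriors have density $\frac2\pi\sin^2\alpha$.

Leave the posteriors after $11$ and $22$ unchanged. Give $\nu_{12}$ and $\nu_{21}$ the densities
$$\tfrac2\pi\sin^2\alpha\,\big(1\pm\cos(k+3)\alpha\big),$$
respectively. The moments up to degree $k$ are preserved, because
$$\sin^2\alpha\,\cos(k+3)\alpha=\tfrac12\cos(k+3)\alpha-\tfrac14\cos(k+1)\alpha-\tfrac14\cos(k+5)\alpha.$$

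Let $Z_1$ count disease 1 among the last $n'$ patients. Let $W$ be the Chebyshev polynomial of degree $k+1$ evaluated at $2Z_1/n'-1$, so that $|W|\le1$. The binomial moment formula shows that, under i.i.d. sampling from $\theta$, the expectation of $W$ is $\Lambda\cos(k+1)\alpha$ plus cosines of lower frequency, where
$$\Lambda=\prod_{i=1}^k(1-i/n').$$
The function $F=(I_0(21)-I_0(12))W$ is bounded by 1 and has expectation zero under every exchangeable distribution. Under $P$, its expectation is
$$\tfrac18\cdot(-2)\cdot\tfrac2\pi\cdot\big(-\tfrac\pi8\big)\Lambda=\Lambda/16.$$
Hence $\Delta_s(n,k)\ge\Lambda/32$. For $k=o(n)$ and $k\to\infty$, we have $\log\Lambda=-(\frac12+o(1))k^2/n$. □

### A.5 Proof of Corollary 5.1

Under moment matching of degree $k-1$, for $|w|\le k-1$,
$$p_i^E\int\theta^w\,d\nu_{(E,i)}=\int\theta_i\theta^w\,d\nu_E.$$
Induction on the length gives $P(w\mid E)=\int\theta^wd\nu_E$ for $|w|\le k$. So $P$ is $k$-step exchangeable.

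By Eq. 3.3, the initial prior and the distribution of $\theta$ have the same moments up to degree $k-1$. The distance between the two corresponding Bayesians on $n$ patients is therefore at most the largest uniform error in approximating an $n$-expectation by a polynomial of degree $k-1$. This error is zero for $n<k$ and never exceeds 1. In the remaining case, Lemma A.2 with $\Omega^2=m^2/12$ bounds it by the right side of Eq. A.3 for $t=0$. As in the proof of Theorem 4.1(a), it is thus at most $C4^se^{-ck^2/n}$. The triangle inequality gives the stated bound.

For the converse, let $\nu_E$ be the conditional distribution of $\theta$ given $E$, and apply Eq. A.1. □
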